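\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ \ }

\title{A short proof for incremental influence maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Peng's theorem on {\em dynamic influence maximization}
(DIM). The theorem says that in a network that grows by node and edge
insertions, a $(1-1/e-\eps)$-approximate set of $k$ seeds can be maintained with
probability $1-\delta$ in $O(k\eps^{-3}\log^4(n/\delta))$ amortized time, under
both the Independent Cascade and the Linear Threshold model. Our algorithm keeps
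one family of reverse reachable sets and runs one greedy loop on it. Whenever
the loop has picked $k$ seeds, it publishes them and thins the family. The exit
condition of the loop bounds both the optimum and the running time, and the only
probabilistic tool is the Chernoff bound for independent indicators. The proof
gives the slightly better bound $O(k\eps^{-3}\log^2 n\log(n/\delta))$.
\end{abstract}

\section{Introduction}

Influence maximization (IM) asks for $k$ nodes of a social network from which a
random diffusion reaches as many nodes as possible in expectation~\cite{KKT}.
On a fixed network, reverse influence sampling finds a
$(1-1/e-\eps)$-approximate solution in nearly linear time per seed~\cite{BBCL,TXS}.

When users and links keep arriving, one would like to have such a solution at
all times without computing it afresh. The main theorem of Peng~\cite{Peng}
achieves this in $O(k\eps^{-3}\log^4(n/\delta))$ amortized time. Its proof has
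two parts. The first reduces DIM to dynamic MAX-$k$ coverage. It estimates the
cost of a sample, watches that cost on a second, independent sample, controls
the resulting stopping times by martingale bounds, and counts restarts by
showing that the average cost doubles. The second part solves the coverage
problem with $O(\eps^{-1}\log n)$ parallel guesses of the optimum and a potential
function. Most of this work goes into finding a sampling rate that is both
accurate and affordable. This suggests a question: {\em can the greedy algorithm
find the rate by itself?}

\head{Our contribution}
It can, and this gives a proof of Peng's theorem in three short lemmas
(Theorem~\ref{thm:main}). We lower the rate each time greedy completes a
solution. As a result no node ever lies in more than $O(k\eps^{-2}\log(n/\delta))$
sampled sets, whatever the random choices are, so the cost of sampling never has
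to be estimated. The second sample, the martingales, the parallel guesses and
the potential function all disappear. From the literature we use only the
live-edge description of the diffusion models and the Chernoff bound. Peng also
proves conditional lower bounds for networks with deletions. These are separate
results, and we do not revisit them.

\head{Related work}
Reverse reachable sets are due to Borgs et al.~\cite{BBCL}. Ohsaka et
al.~\cite{OAYK} and Yang et al.~\cite{YWJPC} maintain them in a changing network
and compute seeds on request, and the latter use coverage counts to decide how
many sets to keep. The only earlier proof of the theorem that we know is the one
in~\cite{Peng}. From it we take the idea of sampling roots independently and
extending their sets as edges arrive, and the rule of adding a seed when its
gain is at least a $1/k$ fraction of the distance to a target.

The same rule drives the Bounded Coverage Algorithm of Nguyen et al.~\cite{NTTVD},
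which draws more and more sets from a {\em fixed} network. Our loop condition is
theirs. Lemma~\ref{lem:greedy}, and the observation that the condition limits
the number of sets containing a node, adapt their Lemmas 2--4 to sets that grow.
Random ranks were used for IM by Cohen et al.~\cite{CDPW}. Lowering a threshold
on ranks is a familiar device in streaming~\cite{GT}, and subsampling of this
kind was applied to maximum coverage in~\cite{BEM,MV}. What we add is the
combination: one thinning step ties the greedy loop to the sampling rate, and
monotonicity in the rate removes the need to analyze stopping times.

Seddighin~\cite{Sed} and Zhang~\cite{Zha} recently removed the factor $k$ from
the running time on a fixed network. We do not use their results.

\section{Preliminary}

\head{Diffusion models}
A network is a directed graph $G=(V,E)$ with a number on each edge. As
in~\cite{Peng}, we use the live-edge form of both models~\cite{KKT}. In the
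{\em Independent Cascade} (IC) model, each edge $(u,v)$ is live independently
with probability $p_{u,v}$. In the {\em Linear Threshold} (LT) model, the
weights $w_{u,v}$ of the edges entering a node $v$ sum to at most $1$.
Independently of the other nodes, $v$ makes at most one of these edges live,
choosing $(u,v)$ with probability $w_{u,v}$.

\head{Influence maximization}
The influence spread $\sigma(S)$ is the expected number of nodes reachable from
$S$ along live edges, counting $S$ itself. The {\em reverse reachable} (RR) set
of a root $v$ is the set of nodes that reach $v$ along live edges. If $R_v$
denotes this random set, then
\begin{equation}\label{eq:rr}
\sigma(S)=\sum_{v\in V}\Pr[R_v\cap S\neq\emptyset].
\end{equation}

\head{Dynamics of network}
In the {\em incremental model} the network starts empty. Each update inserts
either a node or an edge, with its probability or weight, between existing
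nodes. The sequence is unknown to the algorithm and does not depend on its
random choices. Let $G_t=(V_t,E_t)$ be the network after $t$ updates, so that
$|V_t|+|E_t|=t$. Let $\sigma_t$ be its influence spread and
$\OPT_t=\max_{|S|\le k}\sigma_t(S)$. Arithmetic operations and uniform draws
from $(0,1]$ take unit time.

Live edges can be drawn for all times at once. Under IC, each edge has one coin.
Under LT, each node $v$ has one uniform number $\theta_v\in(0,1]$. The edges
entering $v$ receive, in order of arrival, consecutive subintervals of $(0,1]$
whose lengths are their weights, and an edge is live if its interval contains
$\theta_v$. In both cases the live edges of each $G_t$ have the right
distribution, and an edge never changes its status. So RR sets only grow.

\section{Influence maximization under insertions}

\begin{theorem}\label{thm:main}
Let $k\geq 1$ and $\eps,\delta\in(0,1)$. In the incremental model, under either
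IC or LT, there is a randomized algorithm for which the following holds with
probability at least $1-\delta$, simultaneously for all $t\ge1$. After update $t$
it holds a set $S^*$ of at most $k$ nodes with
$\sigma_t(S^*)\geq(1-1/e-\eps)\OPT_t$, and its total running time so far is
\[
O\bigl(t\cdot k\eps^{-3}\log^2 n\,\log(n/\delta)\bigr),
\qquad\text{where } n=\max\{2,|V_t|\}.
\]
\end{theorem}

In particular the amortized running time is $O(k\eps^{-3}\log^4(n/\delta))$, as
in~\cite[Theorem 3.1]{Peng}. The size of the network need not be known in
advance.

\head{Technique overview}
Give each node $K$ independent RR sets and keep each one with probability $q$.
A seed set $S$ meets $qK\sigma_t(S)$ of the kept sets in expectation. The rate
we want is therefore $q\approx1/\OPT_t$, at which the best seeds meet about $K$
sets. We start at $q=1$ and pick greedy seeds for as long as we cannot certify
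that every $k$ nodes meet fewer than $K$ sets. After $k$ picks the seeds meet
$(1-1/e)K$ sets, and we publish them and lower $q$ slightly.

The same certificate pays for the running time. It keeps each node in $O(K)$
sets, so each edge is examined $O(K)$ times per value of $q$. Although $q$
depends on the sample, coverage is monotone in $q$, so for each seed set and
each time we need concentration at only two fixed rates.

\medskip
Until the last step of the proof, we assume that $\eps\le1/4$ and that there are
at most $T$ updates, where $T\geq2$ is known. Put
\[
\alpha=1-1/e,\qquad K=\bigl\lceil 3\eps^{-2}\ln(2T^{k+2}/\delta)\bigr\rceil .
\]

\subsection{Reducing influence to coverage at all rates}

Each node $v$ is the root of $K$ {\em samples} $a=(v,1),\dots,(v,K)$. Every
sample has its own live edges, drawn for all times as above, and its own uniform
{\em rank} $r_a\in(0,1]$. All of these are independent. Let $R_t(a)$ be the RR
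set of the root of $a$ in $G_t$, with respect to the live edges of $a$. For a
rate $q\in(0,1]$ and $S\subseteq V_t$, define
\[
f_{t,q}(S)=\bigl|\{a\in V_t\times[K]:\ r_a\le q,\ R_t(a)\cap S\neq\emptyset\}\bigr|.
\]
This definition does not refer to the algorithm. The count $f_{t,q}(S)$ is
nondecreasing in both $t$ and $q$. For fixed $t,q,S$ it is a sum of independent
indicators, and by~\eqref{eq:rr} its mean is $qK\sigma_t(S)$.

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta/T$, the following hold for all $t\le T$, all
$S\subseteq V_t$ with $1\le|S|\le k$, and all $q\in(0,1]$:
\begin{align}
f_{t,q}(S)\ge\alpha K\quad&\Longrightarrow\quad q\,\sigma_t(S)>\alpha-\eps,\label{eq:low}\\
f_{t,q}(S)<K\quad&\Longrightarrow\quad q\,\sigma_t(S)<1+\eps.\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
Fix $t$ and $S$, and note that $\sigma_t(S)\geq1$. Put
$q^-=(\alpha-\eps)/\sigma_t(S)\le1$ and $q^+=(1+\eps)/\sigma_t(S)$.

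If \eqref{eq:low} fails for some $q$, then $q\le q^-$, and so
$f_{t,q^-}(S)\ge\alpha K$, although its mean is $(\alpha-\eps)K$. If
\eqref{eq:high} fails for some $q$, then $q^+\le q\le1$, and so
$f_{t,q^+}(S)<K$, although its mean is $(1+\eps)K$. By the Chernoff bound
(Lemma~\ref{lem:chernoff} with $\lambda=\eps K$), each of these two events has
probability at most $e^{-\eps^2K/3}$. There are at most $T^{k+1}$ pairs $(t,S)$,
and $2T^{k+1}e^{-\eps^2K/3}\le\delta/T$.
\end{proof}

\subsection{Solving the coverage problem by greedy and thinning}

The algorithm has a current rate $q$, and it stores $R_t(a)$ for exactly the
samples of rank at most $q$. It also has a working set $S$, a counter $i$, and
the published set $S^*$. Initially $q=1$, $i=0$ and $S=S^*=\emptyset$. We write
$f$ for $f_{t,q}$ at the current $t$ and $q$. The {\em gain}
$g(u)=f(S\cup\{u\})-f(S)$ is the number of stored sets that contain $u$ and miss
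$S$.

\begin{algorithm}[H]
\caption{\textsc{Update}}\label{algo}
\begin{algorithmic}[1]
\State Extend the stored sets to the new network, adding those of a new node
       that have rank at most $q$.\label{line:extend}
\While{$f(S)+k\cdot\max_u g(u)\ge K$}\label{line:test}
  \State Pick a node $u$ of maximum gain. Set $S\gets S\cup\{u\}$ and
         $i\gets i+1$.\label{line:pick}
  \If{$i=k$}
    \State Publish $S^*\gets S$.\label{line:publish}
    \State Set $S\gets\emptyset$, $i\gets0$, $q\gets q/(1+\eps)$, and delete the
           sets of rank above $q$.\label{line:thin}
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

A node may be picked again if all gains are zero. Ranks are positive, so
repeated thinning would eventually delete every set, and hence the loop
terminates. A {\em round} is a maximal period in which $q$ is constant. A round
may span many updates, and an update may span many rounds.

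\head{Coverage guarantee}
The loop gives a lower bound each time it publishes and an upper bound each time
it exits.

\begin{lemma}\label{lem:greedy}
(a) Whenever Line~\ref{line:publish} is reached, $f(S)\ge\alpha K$.
(b) At the end of every update, $f(O)<K$ for every set $O$ of at most $k$ nodes.
\end{lemma}

\begin{proof}
(a) Throughout a round, $K-f(S)\le(1-1/k)^iK$. This is true at the start, when
$i=0$. Line~\ref{line:extend} can only increase $f(S)$. A pick has
$g(u)\ge(K-f(S))/k$ by the loop condition, so
$K-f(S\cup\{u\})\le(1-1/k)(K-f(S))$. When $i=k$ we get $K-f(S)\le K/e$.

(b) A stored set that meets $O$ either meets $S$ or counts toward the gain of
some node of $O$. Hence $f(O)\le f(S)+k\max_u g(u)$, which is less than $K$ when
the loop exits.
\end{proof}

\head{Running time}
Part (b), applied to single nodes, also bounds the work. The next lemma holds
for every outcome of the random choices.

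\begin{lemma}\label{lem:time}
During the first $t$ updates, each round takes $O(Kt\log n)$ time, where
$n=\max\{2,|V_t|\}$.
\end{lemma}

\begin{proof}
At every moment, each node lies in at most $2K$ stored sets. Indeed, by
Lemma~\ref{lem:greedy}(b) each node lies in fewer than $K$ when an update
begins. The update then creates or enlarges at most $K$ sets, because a new node
has $K$ samples and a new edge $(u,v)$ can enlarge only sets that already
contain $v$.

We implement the algorithm directly. Each stored set is a balanced search tree,
and it is {\em marked} if it meets $S$. We keep the number $f(S)$ of marked
sets. Each node has a list of its incoming edges and a list of the stored sets
that contain it, and the gains are kept in a max-heap.

Line~\ref{line:extend} is a reverse search that reveals randomness as needed. A
new node draws its $K$ ranks and joins a new set for each rank that is at most
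$q$. A new edge is {\em tested} for each stored set that contains its head. If
it is live for that sample, its tail joins the set, unless it is already there.
When a node $v$ joins a set, all its present incoming edges are tested for that
set in the same way. (Under LT, $\theta_v$ is drawn at this point and stored
with the entry of $v$.) So an edge is tested at most once per set, and only for
sets that contain its head.

When $v$ joins an unmarked set, $g(v)$ rises by one. A set becomes marked when a
node of $S$ joins it, or when one of its members first enters $S$, at which
point we scan that member's list. The gains of all members of the set then drop
by one. This happens at most once per set in a round.

Within a round, each pair consisting of a stored set and a member $v$ therefore
causes $O(1+\deg^-(v))$ operations of cost $O(\log n)$, where $\deg^-(v)$ is the
in-degree of $v$ in $G_t$. Sets only grow during a round, so each $v$ is in at
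most $2K$ such pairs. Since $\sum_v(1+\deg^-(v))=t$, their total cost is
$O(Kt\log n)$. The remaining work fits in the same bound. It consists of
$O(K+\log n)$ time per update for the ranks and the heap, at most $k\le K$
picks, and one execution of Line~\ref{line:thin}. That line rebuilds the lists,
marks and heap from at most $2Kn$ pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the event of Lemma~\ref{lem:sample} occurs. Fix $t\le T$, and let
$q$ and $S^*$ be the rate and the published set at the end of update $t$. At
rate $1$ any node lies in its own $K$ sets, so Lemma~\ref{lem:greedy}(b) forces
$q<1$. Thus $S^*$ has been published, and the rate at that moment was
$(1+\eps)q$. Since coverage is nondecreasing in time, Lemma~\ref{lem:greedy}(a)
gives $f_{t,(1+\eps)q}(S^*)\ge\alpha K$. Lemma~\ref{lem:greedy}(b) gives
$f_{t,q}(O)<K$ for an optimal set $O$. By \eqref{eq:low} and~\eqref{eq:high},
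\begin{equation}\label{eq:both}
(1+\eps)\,q\,\sigma_t(S^*)>\alpha-\eps
\qquad\text{and}\qquad
q\OPT_t<1+\eps .
\end{equation}
Therefore
\[
\sigma_t(S^*)>\frac{\alpha-\eps}{(1+\eps)^2}\OPT_t\ge(\alpha-3\eps)\OPT_t .
\]
As $\sigma_t(S^*)\le n$ and $\eps\le1/4$, the first inequality
in~\eqref{eq:both} also gives $q>1/(4n)$. So there have been
$O(\eps^{-1}\log n)$ rounds, and by Lemma~\ref{lem:time} the first $t$ updates
take $O(tK\eps^{-1}\log^2n)$ time.

It remains to remove the assumption that $T$ is known. Start with $T=2$. When
update $T+1$ arrives, double $T$, start a fresh run, and feed it all updates so
far. The total failure probability is at most $\sum_{T=2,4,\dots}\delta/T=\delta$.
By time $t$ we have used only values $T\le2t$, so the runs together have
processed at most $4t$ updates. Each has $K=O(k\eps^{-2}\log(n/\delta))$, because
$t\le n+n^2$. This gives the stated running time. Finally, run the algorithm
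with $\eps/4$ in place of $\eps$.
\end{proof}

\section{Discussion}

We have shown that one greedy loop with a falling sampling rate is enough for
DIM in the incremental model. Two variants need no new argument. First, we may
abandon a run as soon as $q\le1/(4n)$. This never happens on the event of
Lemma~\ref{lem:sample}, and it makes the time bound hold with certainty. Second,
the proof allows parallel edges if $\log(n/\delta)$ is replaced by
$\log(t/\delta)$, so it covers updates that strengthen an edge. Raising an IC
probability from $p$ to $p'$ amounts to inserting a parallel edge of probability
$(p'-p)/(1-p)$. Raising an LT weight amounts to inserting a parallel edge that
carries the difference.

In view of~\cite{Sed,Zha}, it is natural to ask whether an equally simple
algorithm has update time independent of $k$.

\begin{thebibliography}{99}

\bibitem{BEM}
MohammadHossein Bateni, Hossein Esfandiari, and Vahab Mirrokni.
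Almost optimal streaming algorithms for coverage problems.
In {\em SPAA}, 2017. arXiv:1610.08096.

\bibitem{BBCL}
Christian Borgs, Michael Brautbar, Jennifer Chayes, and Brendan Lucier.
Maximizing social influence in nearly optimal time.
In {\em SODA}, pages 946--957, 2014.

\bibitem{CDPW}
Edith Cohen, Daniel Delling, Thomas Pajor, and Renato F. Werneck.
Sketch-based influence maximization and computation: Scaling up with guarantees.
In {\em CIKM}, 2014. arXiv:1408.6282.

\bibitem{GT}
Phillip B. Gibbons and Srikanta Tirthapura.
Estimating simple functions on the union of data streams.
In {\em SPAA}, 2001.

\bibitem{JLR}
Svante Janson, Tomasz {\L}uczak, and Andrzej Ruci\'nski.
{\em Random Graphs}. Wiley, 2000.

\bibitem{KKT}
David Kempe, Jon Kleinberg, and \'Eva Tardos.
Maximizing the spread of influence through a social network.
In {\em KDD}, pages 137--146, 2003.

\bibitem{MV}
Andrew McGregor and Hoa T. Vu.
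Better streaming algorithms for the maximum coverage problem.
In {\em ICDT}, 2017. arXiv:1610.06199.

\bibitem{NTTVD}
Hung Nguyen, Phuc Thai, My Thai, Tam Vu, and Thang Dinh.
Approximate $k$-cover in hypergraphs: Efficient algorithms, and applications.
arXiv:1901.07928, 2019.

\bibitem{OAYK}
Naoto Ohsaka, Takuya Akiba, Yuichi Yoshida, and Ken-ichi Kawarabayashi.
Dynamic influence analysis in evolving networks.
{\em Proceedings of the VLDB Endowment}, 9(12):1077--1088, 2016.

\bibitem{Peng}
Binghui Peng.
Dynamic influence maximization.
In {\em NeurIPS}, 2021. arXiv:2110.12602.

\bibitem{Sed}
Saeed Seddighin.
Maximizing social influence in almost linear time.
arXiv:2609.36236, 2026.

\bibitem{TXS}
Youze Tang, Xiaokui Xiao, and Yanchen Shi.
Influence maximization: Near-optimal time complexity meets practical efficiency.
In {\em SIGMOD}, pages 75--86, 2014.

\bibitem{YWJPC}
Yu Yang, Zhefeng Wang, Tianyuan Jin, Jian Pei, and Enhong Chen.
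Tracking top-$k$ influential vertices in dynamic networks.
arXiv:1803.01499, 2018.

\bibitem{Zha}
Zhijie Zhang.
Budget-independent influence maximization in nearly linear time.
arXiv:2609.23604, 2026.

\end{thebibliography}

\appendix
\section{Probabilistic tool}

\begin{lemma}[Chernoff bound; see {\cite[Section 2.1]{JLR}}]\label{lem:chernoff}
Let $X$ be a sum of independent $\{0,1\}$-valued random variables, with
$\mu=\E[X]>0$. For every $\lambda>0$,
\[
\Pr[X\ge\mu+\lambda]\le\exp\Bigl(-\frac{\lambda^2}{2\mu+\lambda}\Bigr)
\qquad\text{and}\qquad
\Pr[X\le\mu-\lambda]\le\exp\Bigl(-\frac{\lambda^2}{2\mu}\Bigr).
\]
\end{lemma}

\end{document}
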